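# From Logarithmic Mixing to PSPACE-Completeness: A Phase Transition for Projected Langevin Monte Carlo with Non-Convex Potentials

Claude

*Autonomous unpublished manuscript*

***Abstract*—Projected Langevin Monte Carlo (P-LMC) with step size $\eta$ converges to a biased version $\pi^\eta$ of the target $\pi\propto\exp(-u)$. For smooth non-convex potentials on a $d$-dimensional box of side $s$, the known mixing bounds are exponential in $d$. This paper determines where the problem becomes hard. Let $L$ be the Lipschitz constant of the gradient step, and let $\theta$ be the total variation contraction coefficient of the one-dimensional Gaussian kernel on an interval of length $s$. If $L^2\theta<1$, then P-LMC mixes in $O(\log d)$ iterations. If $L^2\theta>1$, then sampling from $\pi^\eta$ by any method is PSPACE-hard. For $M$-smooth potentials and every small step size, the same transition occurs when $Ms^2$ is of constant order. In the hard instances $\pi$ can be sampled in polynomial time, so the difficulty is created by the discretization. The proof uses the mass that the projection leaves on the boundary to make a gradient update run an arbitrary fault-tolerant computation.**

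## I. Introduction

A standard way to sample from a Gibbs measure $\pi\propto e^{-u}$ on a convex set is to discretize the Langevin dynamics and project each iterate back onto the set.

**Definition 1.** *Let $\mathcal K\subset\mathbb R^d$ be compact and convex with diameter $D$, let $u=\frac1n\sum_{i=1}^nu_i$, and let $\eta>0$. P-LMC is the Markov chain*
$$X_{k+1}=\Pi_{\mathcal K}\big[\psi_{B_k}(X_k)+\sqrt{2\eta}\,Z_k\big],\qquad \psi_B(x):=x-\frac{\eta}{|B|}\sum_{i\in B}\nabla u_i(x).$$
*Here $\Pi_{\mathcal K}$ is the Euclidean projection, the $Z_k$ are i.i.d. standard Gaussian vectors, and the $B_k$ are i.i.d. nonempty batches independent of the noise.*

The stationary distribution $\pi^\eta$ is called the *biased target*. A recent line of work studies convergence to $\pi^\eta$ separately from the bias. For convex potentials, Altschuler and Talwar [4] showed that the mixing time is of order $D^2/\eta$. Daeijavad and Asoodeh [1], [2] removed convexity by using the contraction coefficient of the Gaussian kernel. For $M$-smooth potentials they later obtained the mixing time $\exp(D^2(M+\eta M^2/2)/8)$, up to lower-order factors, with a matching example in dimension one [3].

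Consider now the box $I^d$, where $I=[-s/2,s/2]$, on which the projection clips each coordinate. Since $D=s\sqrt d$, these non-convex bounds are exponential in $d$ for every $M>0$. This raises two questions. When does P-LMC mix quickly in high dimension? When it does not, can another algorithm reach $\pi^\eta$?

### A. Contribution

We answer both questions for every fixed step size. Let $\sigma=\sqrt{2\eta}$, let $Q$ be the standard Gaussian tail function, and set
$$\theta:=1-2Q\Big(\frac{s}{2\sigma}\Big).$$
This is the contraction coefficient used in [1], evaluated at the *side* of the box. The results are as follows, where $\pi^2$ always denotes the number $9.869\ldots$

| Assumption | Mixing in $O(\log d)$ iterations | Sampling $\pi^\eta$ is PSPACE-hard |
|---|---|---|
| $\psi_B$ is $L$-Lipschitz | $L^2\theta<1$ | $L^2\theta>1$ |
| $u_i$ is $M$-smooth | $M\max\{s^2,\eta\}\le 1/5$ | $\eta M>e^{\pi^2\eta/s^2}-1$ |

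The first row gives an exact threshold. The second row shows that, once $Ms^2>\pi^2$, hardness persists at arbitrarily small step sizes. The hardness results use exact gradients.

For comparison, $\pi$ can always be sampled approximately with an NP oracle, by discretization and [11]. Finding approximate fixed points of projected gradient descent lies in PPAD $\cap$ PLS [12]. Unless the polynomial hierarchy collapses, the biased target is harder than both.

### B. Related Works

Convergence of P-LMC to $\pi$ was studied in [6], [7], with step sizes that shrink as the dimension grows. Table I lists results on $\pi^\eta$. For the reversible Glauber dynamics on $\{\pm1\}^d$, a small Hessian is known to imply fast mixing [8]. Our positive results are analogous, but they concern a non-reversible chain whose stationary law is unknown. The query lower bounds of [9], [10] concern $\pi$, which is easy in our instances.

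Space-complexity lower bounds are known for general succinct Markov chains [13], general noisy dynamical systems [14], and online gradient descent with a chosen sequence of losses [15]. In those settings the update rule can be programmed directly. In ours it is the gradient of one fixed function, its Lipschitz constant is prescribed, and every coordinate receives noise of fixed variance.

Our construction borrows two classical ideas: storing a signal in the average of many noisy units [16], and simulating a map with two registers and a clock [18]. The resulting threshold is in the spirit of noise thresholds for Boolean circuits [17].

**TABLE I.** Results on $\pi^\eta$ for the box, with $s,\eta,L,M$ fixed.

| Ref | Convex | Result |
|---|---|---|
| [4] | Yes | mixing time $O(d)$ |
| [1], [2], [3], [5] | No | mixing time $e^{O(d)}$ |
| Ours, below threshold | No | mixing time $O(\log d)$ |
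| Ours, above threshold | No | mixing time $e^{\Omega(d)}$; PSPACE-hard |

### C. Notation and Definitions

We write $\mu_k$ for the law of $X_k$. A function is $M$-smooth if its gradient is $M$-Lipschitz on $\mathcal K$. Unmarked norms are Euclidean or operator norms, and $\nu(\varphi):=\int\varphi\,\mathrm d\nu$. We use the total variation distance $\mathsf{TV}$, the KL divergence $\mathsf{KL}$, general $f$-divergences $D_f$, and $\mathsf E_\gamma(\mu\|\nu):=\sup_A[\mu(A)-\gamma\nu(A)]$ for $\gamma\ge1$. All are jointly convex and satisfy the data processing inequality (DPI). Mixing times are taken over the worst initial distribution.

## II. Logarithmic Mixing Time

The analysis in [1] removes the projection by DPI. However, projecting after adding Gaussian noise is a strict contraction in mean square, and this form of contraction tensorizes.

**Proposition 1.** *If $\mathcal C$ is a compact convex set of diameter at most $s$, then*
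$$\mathbb E\|\Pi_{\mathcal C}(y+\sigma Z)-\Pi_{\mathcal C}(y'+\sigma Z)\|^2\le\theta\|y-y'\|^2 .$$

*Proof:* Write $y-y'=\ell v$ with $\|v\|=1$ and $\ell\ge0$, and decompose $Z=Z_1v+Z^\perp$. Given $Z^\perp$, the function $G(t)=\langle v,\Pi_{\mathcal C}(y'+\sigma Z^\perp+tv)\rangle$ satisfies $0\le G'\le1$ and $\int G'\le s$. Hence $\mathbb EG'(t+\sigma Z_1)\le\mathbb P(|\sigma Z_1|\le s/2)=\theta$ for all $t$. Projections satisfy $\|\Pi x-\Pi x'\|^2\le\langle\Pi x-\Pi x',x-x'\rangle$, so the left side is at most $\ell\,\mathbb E[G(\ell+\sigma Z_1)-G(\sigma Z_1)]\le\theta\ell^2$. ∎

**Theorem 1.** *Let $\mathcal K$ be a product of compact convex sets of diameter at most $s$, and let every $\psi_B$ be $L$-Lipschitz. Then*
$$\max\{\mathsf{KL}(\mu_{k+1}\|\pi^\eta),\mathsf{KL}(\pi^\eta\|\mu_{k+1})\}\le\frac{L^2D^2}{4\eta}\,(L^2\theta)^k .$$

*Proof:* Run a second chain from $X_0'\sim\pi^\eta$ with the same batches and noise. The projection acts factor by factor, so Proposition 1 gives $\mathbb E\|X_k-X_k'\|^2\le(L^2\theta)^kD^2$. By convexity and DPI, both divergences are at most $L^2\,\mathbb E\|X_k-X'_k\|^2/(4\eta)$. ∎

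For small $\eta$, a single iteration rarely clips a given coordinate. We therefore consider $N_0:=\max\{1,\lfloor s^2/\eta\rfloor\}$ iterations at once.

**Theorem 2.** *Let $\mathcal K=I^d$, and let each $u_i$ be $M$-smooth with $M\max\{s^2,\eta\}\le1/5$. Then, for $k\ge N_0$,*
$$\max\{\mathsf{KL}(\mu_k\|\pi^\eta),\mathsf{KL}(\pi^\eta\|\mu_k)\}\le d\,(0.9)^{\lfloor k/N_0\rfloor}.$$

*Proof sketch:* Clipping a coordinate erases that coordinate of an infinitesimal perturbation. Within $N_0$ iterations each coordinate is clipped with constant probability, because the drift cannot react strongly enough to cancel its noise. This outweighs the expansion of the gradient steps. The full proof is in Appendix A. ∎

**Corollary 1.** *On $I^d$, fix parameters with $L^2\theta<1$ or $M\max\{s^2,\eta\}\le1/5$. The $\varepsilon$-mixing time is $O(\log(d/\varepsilon))$ in TV, KL, and $\mathsf E_\gamma$. It is $O(d+\log(1/\varepsilon))$ in $\chi^2$-divergence and in Hellinger and Rényi divergences of fixed order.*

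*Proof:* For the first claim use $\mathsf E_\gamma\le\mathsf{TV}\le\sqrt{\mathsf{KL}/2}$. For the second, take $L=1+\eta M$ in the smooth case. A maximal coupling, convexity, and DPI give
$$D_f(\mu_{k+1}\|\pi^\eta)\le\mathsf{TV}(\mu_k,\pi^\eta)\,D_f\big(\mathcal N(LD/\sigma,1)\|\mathcal N(0,1)\big).$$
The last factor is $e^{O(d)}$ for $\chi^2$ and Hellinger divergences, and the latter control Rényi divergences. ∎

## III. From Slow Mixing to PSPACE-Completeness

In this section $n=1$, and we write $\psi(x)=x-\eta\nabla u(x)$. A *formula* is an expression built from the coordinates and rational constants using $+$, $\times$, and $(\cdot)_+$.

**Definition 2.** *For a class $\mathcal U$ of potentials, $\mathrm{BIASED}(\mathcal U)$ is the following promise problem. The input is $d$ in unary, a formula for a $C^2$ potential $u\in\mathcal U$ on $I^d$, and a formula for a $1$-Lipschitz function $t$ on $I^d$. The task is to decide whether $\pi^\eta(t\ge1)\ge0.9$ or $\pi^\eta(t\le-1)\ge0.9$.*

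We now state the main result.

**Theorem 3.** *Fix rational $s,\eta>0$, and let $\mathcal U$ be either*

*(i) the potentials for which $\psi$ is $L$-Lipschitz, where $L^2\theta>1$; or*

*(ii) the $M$-smooth potentials, where $\eta M>e^{\pi^2\eta/s^2}-1$.*

*Then the following hold.*

1. *$\mathrm{BIASED}(\mathcal U)$ is PSPACE-complete.*
2. *It is PSPACE-hard on a family of instances for which $\pi$ can be sampled in polynomial time within TV distance $O(d^{-1/40})$.*
3. *For every large $d$, some $u\in\mathcal U$ has $T_{mix,\mathsf{TV}}(1/4)\ge e^{\Omega(d)}$.*

*Proof sketch:* Split the coordinates into large blocks, and let $y_i$ be a rescaled average over block $i$. Above the threshold, a mean-field interaction within each block can almost cancel the decay of $y_i$. Very weak forces then suffice to steer $y$.

A gradient force normally comes with a reaction: if block $j$ acts on block $i$, then block $i$ acts on block $j$. The projection lets us avoid this. Take a function $q$ on $I$ that is uniformly tiny, vanishes outside a thin layer at $s/2$, and has $q'(s/2)=1$. Add terms of the form $\Phi_i(y)q(x_j)$ to the potential, for $j$ in block $i$.

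A constant fraction of the coordinates sit exactly at $s/2$, so block $i$ feels a force proportional to $\Phi_i(y)$. The reaction is proportional to $q$ and is negligible, as is the effect on $\pi$. Thus $y$ follows $\dot y=-y+\Phi(y)$ for a field $\Phi$ that need not be a gradient.

We choose $\Phi$ to run a polynomial-space computation repeatedly. The noise starts this computation, from any state, far more often than it disrupts it. Hence $\pi^\eta$ concentrates on states that display the answer. The full proof is in Appendix B. ∎

One approximate sample decides $\mathrm{BIASED}(\mathcal U)$ with bounded error, which gives the following.

**Corollary 2.** *For $\mathcal U$ as in Theorem 3, no polynomial-time algorithm samples $\pi^\eta$ within TV distance $1/4$ unless $\mathrm{PSPACE}=\mathrm{BPP}$. None does so with an NP oracle unless the polynomial hierarchy collapses.*

## IV. The Threshold for Smooth Potentials

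The three theorems locate the transition in $M$ at every step size.

**Corollary 3.** *Let $M_0=s^{-2}\min\{1,(s^2/\eta)^{3/4}\}$. There are universal constants $c,C>0$ such that, for $M$-smooth potentials on $I^d$, the conclusions of Corollary 1 hold if $M\le cM_0$. Those of Theorem 3 hold if $M\ge CM_0$ and $s,\eta$ are rational.*

*Proof:* For $\eta\le s^2$, use Theorems 2 and 3(ii). For $\eta\ge s^2$, we have $\theta\le0.28$ and $\theta\asymp s/\sqrt\eta$. An $M$-smooth potential has $L\le1+\eta M$, and a potential with an $L$-Lipschitz step is $(L+1)/\eta$-smooth. By Theorems 1 and 3(i), the transition lies between $(\theta^{-1/2}-1)/\eta$ and $(\theta^{-1/2}+1)/\eta$. ∎

## V. Discussion

On a box, the one-dimensional contraction coefficient of the Gaussian kernel separates logarithmic mixing from PSPACE-hardness. Above this threshold, replacing $\pi$ by $\pi^\eta$ can turn an easy sampling problem into an intractable one. The hard potentials are tuned to $\eta$ and their dimension is large compared with $1/\eta$, so there is no conflict with bias bounds for vanishing step sizes.

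We do not treat the critical case $L^2\theta=1$. As $\eta\to0$, we only place the critical value of $Ms^2$ between $1/5$ and $\pi^2$. The construction relies on the projection, and whether unprojected LMC is equally hard remains open.

## Appendix A: Proof of Theorem 2

Let $T=N_0\eta$ and $L=1+\eta M$. Then $T\ge s^2/2$ and $L^{N_0}-1\le e^{1/5}-1<0.222$. Condition on the batches, and start the chain at $x$.

Let $E_i$ be the event that coordinate $i$ lies in $I$ before each of the first $N_0$ projections. Let $\zeta\sim\mathcal N(0,2T)$ be the total noise added to this coordinate. Condition on the noise in the other coordinates, and on the deviations of the increments of coordinate $i$ from $\zeta/N_0$. These are independent of $\zeta$.

Increasing $\zeta$ by $h>0$ moves $X_k$ by at most $L^kh$. It therefore changes the accumulated drift by at most $\eta M\sum_{k<N_0}L^kh\le0.222h$. So the sum of $x_i$, $\zeta$, and the accumulated drift in coordinate $i$ increases with $\zeta$ at rate at least $0.778$. On $E_i$ this sum lies in $I$, and hence
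$$\mathbb P(E_i)\le\frac{s}{0.778\sqrt{4\pi T}}<0.513 .$$

Run a second chain from $x+hv$ with the same noise. The difference satisfies $\Delta_{k+1}=P_k(\Delta_k+e_k)$, where $P_k$ is diagonal with entries in $[0,1]$ and $\|e_k\|\le\eta M\|\Delta_k\|$. If $E_i$ fails and $h$ is small enough, both chains are clipped to the same endpoint at some step $k$, and we may take $(P_k)_{ii}=0$. Unrolling the recursion gives
$$\limsup_{h\downarrow0}\frac{\|\Delta_{N_0}\|}{h}\le\Big(\sum_iv_i^2\mathbf 1_{E_i}\Big)^{1/2}+0.222\|v\|.$$
The right side has $L^2$ norm at most $0.94\|v\|$. The map $x\mapsto X_{N_0}$ is Lipschitz, so we may integrate along a segment. By Minkowski's inequality, $N_0$ iterations contract the mean squared distance by $0.94^2<0.9$.

To pass to KL divergence we use the shifting argument of [19], [4], [3]. For chains started at $x$ and $x'$, add $(\psi_{B_k}(X_k)-\psi_{B_k}(X'_k))/(N_0-k)$ to the noise of the second chain at step $k$. By induction, $\|X_k-X'_k\|\le L^k(1-k/N_0)\|x-x'\|$. Thus the chains meet at time $N_0$, and each shift has norm at most $L^{N_0}\|x-x'\|/N_0$. By the chain rule and DPI, the KL divergence between the two $N_0$-step laws is at most $e^{2/5}\|x-x'\|^2/(4T)$.

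By convexity, both divergences at time $jN_0$ are at most $e^{2/5}(0.9)^{j-1}ds^2/(2s^2)\le d(0.9)^j$. DPI covers the intermediate times. ∎

## Appendix B: Proof of Theorem 3

Set $(a,\Lambda)=(0,L)$ in case (i) and $(a,\Lambda)=(1,\eta M)$ in case (ii). We construct $\Psi$ with $\|\nabla^2\Psi-a\mathbb I\|\le\Lambda$ on the box and put $u=(\|x\|^2/2-\Psi)/\eta$. Then $\psi=\nabla\Psi$ and $u\in\mathcal U$.

Let $\delta$ be the reciprocal of a sufficiently large integer. The parameters are
$$\tau=\delta^8,\quad r=\delta^{12},\quad\rho=\delta^{13},\quad\omega=\delta^{20},\quad N\ge\delta^{-39},\quad\Theta=N\tau\rho^2\ge\delta^{-5}.$$
Here $N$ is the block size, $\rho$ the signal amplitude, $r$ a cutoff scale, $\tau$ the rate of the simulation, and $\omega$ the width of the boundary layer. Implicit constants depend only on $s,\eta,\Lambda$.

### 1) One-dimensional ingredients

For bounded $\varphi$ on $I$, let $\hat\varphi(y)=\mathbb E\varphi(\Pi_I(y+\sigma Z))$. Its first two derivatives are $O(\operatorname{osc}\varphi)$, where $\operatorname{osc}=\sup-\inf$. The kernel $\mathsf P\varphi(x):=\hat\varphi(ax)$ satisfies $\operatorname{osc}\mathsf P\varphi\le\theta\operatorname{osc}\varphi$. Its stationary law $\nu$ has an atom at $s/2$ and a bounded density in the interior of $I$.

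**Proposition 2.** *There are smooth odd functions $g,h$ on $I$ and $\lambda\in[0,1)$ such that, with $R(x):=\hat g'(ax)$:*

*(G1) $\mathsf Pg=\lambda g$, $R>0$, $\nu(Rg')>0$, and $\nu(Rh')=0$.*

*(G2) $(1-\lambda)\|g'\otimes g'-h'\otimes h'\|<\Lambda\,\nu(Rg')$, with the operator norm on $L^2(\nu)$.*

*(G3) Either $h=0$, or $a=0$ and $|\hat h'(0)|<\hat g'(0)$.*

*Proof:* In case (i), $\nu$ is the law of $\Pi_I(\sigma Z)$, which gives mass $\theta$ to the interior of $I$. Let $p(x)=1-(2x/s)^{2j}$, and take
$$\lambda=0,\qquad g'=\frac p{\sqrt\theta},\qquad h'=\frac{p-\nu(p)}{\sqrt{\theta(1-\theta)}}.$$
Then $R$ is a positive constant and (G1) holds. As $j\to\infty$, $p$ tends to the indicator of the interior. Hence $\hat g'(0)\to\sqrt\theta$, $\hat h'(0)\to\sqrt{\theta(1-\theta)}$, and $\nu(Rg')\to\theta$. Also, $g'$ and $h'$ tend to unit vectors with inner product $\sqrt{1-\theta}$, so the norm in (G2) tends to $\sqrt\theta$. Since $\sqrt\theta<L\theta$, a large fixed $j$ works.

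In case (ii), take $h=0$. Let $g'$ be the positive, even, principal eigenfunction of the operator $\varphi\mapsto\mathbb E[(\varphi\mathbf 1_I)(\cdot+\sigma Z)]$ on $L^2(I)$, with eigenvalue $\lambda\in(0,1)$. Then $R=\hat g'=\lambda g'$ on $I$, and oddness gives $\mathsf Pg=\lambda g$. This proves (G1).

Gaussian convolution has Fourier multiplier $e^{-\eta\xi^2}$. Testing with the first Dirichlet eigenfunction of $I$ and applying Jensen's inequality gives $\lambda\ge e^{-\pi^2\eta/s^2}$. Thus $(1-\lambda)/\lambda<\eta M$, which is (G2). ∎

### 2) A clocked network

Let $F:\{\pm1\}^\ell\to\{\pm1\}^\ell$ be given by AND/NOT formulas. Suppose that their total size and $m:=2\ell+2$ are at most $1/\delta$. Extend $F$ to $[-1,1]^\ell$ by replacing each gate with its multilinear extension.

Let $S(t)=(15t-10t^3+3t^5)/8$ for $|t|\le1$, and $S(t)=\operatorname{sign}t$ otherwise. This function is $C^2$, nondecreasing, and $2$-Lipschitz, and $S(t)\ge t$ on $[0,1]$.

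Write $y=(c,A,A')\in\mathbb C\times\mathbb R^\ell\times\mathbb R^\ell\cong\mathbb R^m$, where $c$ is a clock and $A,A'$ are registers. Define the gates $G_\pm=\frac12(1+S(\pm8\operatorname{Re}c-3))$. They equal $0$ for $\pm\operatorname{Re}c\le1/4$ and $1$ for $\pm\operatorname{Re}c\ge1/2$. With $S$ applied coordinatewise, define $\Phi:\mathbb R^m\to\mathbb R^m$ by
$$\begin{aligned}\Phi_c&=\big(1-S(|c|^2-1)\big)(1+\mathrm i/10)\,c,\\ \Phi_{A}&=G_-\,S(A'/\delta)+(1-G_-)\,S(A/\delta),\\ \Phi_{A'}&=G_+\,F(S(A/\delta))+(1-G_+)\,S(A'/\delta).\end{aligned}$$
The components of $\Phi$ are bounded by $3$, and the register components by $1$. Each extended formula is multilinear in its at most $1/\delta$ leaves. Hence the first partial derivatives of $\Phi$ are $O(\delta^{-2})$ and the second are $O(\delta^{-4})$.

A register $A$ *holds* the word $w\in\{\pm1\}^\ell$ if $w_iA_i\ge1/2$ for all $i$. A point $y$ is *ready* if $A$ holds a word, $\|y\|_\infty\le4$, $||c|-1|\le0.1$, and the angle of $c$ lies in $[-90^\circ,-36^\circ]$.

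**Proposition 3.** *There is an absolute constant $\xi_0\in(0,0.01]$ with the following property. Suppose that*
$$\bar y_{k+1}=(1-\tau)\bar y_k+\tau(\Phi(y_k)+v_k),\qquad\|y_k-\bar y_k\|_\infty\le\xi. \tag{1}$$

*(a) Let $\xi=\xi_0$, $v_k=0$, and let $\bar y_0$ be ready with word $w$. Then each revolution of the clock takes at most $130/\tau$ steps. If the first bit of $F^t(w)$ equals $b$ for all $t\ge t_0$, then $y_k$ satisfies $bA_1\ge0.49$ at all times after $t_0$ revolutions.*

*(b) Let $\xi=\delta^2$ and $\|\bar y_0\|_\infty\le1/\delta$. Let $v_k$ equal $3\delta\bar c/|\bar c|$ on the clock, $3\delta\operatorname{sign}\bar A$ on $A$, and $0$ on $A'$, where the direction of $0$ is taken to be $1$. Then $y_k$ is ready for some $k=O(\tau^{-1}\log(1/\delta))$. If the control on $A$ is replaced by $2w$, then $y_k$ becomes ready with the prescribed word $w$ within the same time.*

*Proof:* Up to errors $O(\xi+\delta)$, the clock takes Euler steps of length $\tau$ with radial velocity $-S(|\bar c|^2-1)|\bar c|$. Its angular velocity is $(1-S(|\bar c|^2-1))/10$, which lies in $[0.06,0.14]$ on the annulus $||\bar c|-1|\le0.1$. For small $\xi_0$ and $\delta$, this annulus is therefore invariant, and on it the angle advances by between $\tau/20$ and $\tau/5$ radians per step.

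(a) If a register of $\bar y_k$ holds a word, then $S(\cdot/\delta)$ applied to that register of $y_k$ returns the word exactly. While $\operatorname{Re}\bar c\ge-1/5$ we have $G_-=0$, so $\bar A$ keeps holding $w$.

The clock spends at least $5/\tau$ steps within $30^\circ$ of the positive axis. There $G_+=1$ and $\Phi_{A'}=F(w)$. Since $5e^{-5}<1/2$, the register $\bar A'$ holds $F(w)$ at the end of this arc. Both terms in $\Phi_{A'}$ then agree, so it continues to hold $F(w)$ as the gate closes, and throughout the region $\operatorname{Re}\bar c\le1/5$, where $G_+=0$.

The same argument on the opposite arc copies $F(w)$ into $\bar A$. Thus each revolution applies $F$ once. Whenever $G_->0$, the register $\bar A'$ holds the next word. After $t_0$ revolutions the first component of $\Phi_A$ therefore always equals $b$, and the claim follows.

(b) After $O(\tau^{-1}\log(1/\delta))$ steps we have $\|\bar y\|_\infty\le3.5$. If $|\bar c_k|<0.95$, then $|\bar c_{k+1}|\ge(1+\Omega(\tau))|\bar c_k|+\tau\delta$. If $|\bar c_k|>1.05$, the modulus decreases by $\Omega(\tau)$. So within the stated time the clock enters the annulus $||\bar c|-1|\le0.05$, and it stays there.

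Consider its next passage from $-90^\circ$ to $-45^\circ$. This takes at least $3/\tau$ steps, during which $G_-=0$ and
$$|\bar A_{k+1,i}|\ge(1-\tau)|\bar A_{k,i}|+\tau\big(S(|\bar A_{k,i}|/\delta)+\delta\big).$$
Hence $|\bar A_i|$ reaches $\delta$ within $1/\tau$ steps and exceeds $0.6$ after $1/\tau$ more. At the end of the passage, $y_k$ is ready. With control $2w$, we have $w_i(\Phi_A+v)_i\in[1,3]$, so $w_i\bar A_i\ge0.9$ after $O(\tau^{-1}\log(1/\delta))$ steps. The clock argument is unchanged. ∎

### 3) The potential

Let $d=mN$, and split the coordinates into $m$ blocks $x^{(1)},\dots,x^{(m)}$. Write $\langle\varphi\rangle_i$ for the average of $\varphi(x_j)$ over block $i$, omitting $i$ when it is clear. Set $y_i=\langle g\rangle_i/\rho$.

Fix a small constant $\delta_0>0$, chosen before $\delta$. Take two $C^2$, piecewise polynomial cutoffs with rational coefficients and values in $[0,1]$:

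- $\chi$ on $[0,\infty)$ is nonincreasing, compactly supported, equal to $1$ on $[0,1]$, and satisfies $|t\chi'|+|t^2\chi''|\le\delta_0$. For large $J$, the average of $\frac12(1-S(4^{-j}t-2))$ over $0\le j<J$ has these properties.
- $\kappa$ on $\mathbb R^3$ equals $1$ near the point $(\nu(g'^2),\nu(g'h'),\nu(h'^2))$ and vanishes at distance more than $\delta_0$ from it.

Let $W(z)=\frac12(z_1^2-z_2^2)\chi(\|z\|^2)$. On one block, put $z=(\langle g\rangle,\langle h\rangle)/r$ and
$$H=\beta Nr^2\,W(z)\,\kappa\big(\langle g'^2\rangle,\langle g'h'\rangle,\langle h'^2\rangle\big),\qquad\beta=\frac{1-\tau-\lambda}{\nu(Rg')}.$$

Next let $q(x)=(x-s/2)\big(1+(x-s/2)/\omega\big)_+^3$. On $I$ we have $|q|\le\omega$, $q'=O(1)$, and $q''=O(1/\omega)$. Since $q'(s/2)=1$,
$$\nu(Rq')=c_*+O(\omega),\qquad c_*:=R(s/2)\,\nu(\{s/2\})>0. \tag{2}$$
Finally, define
$$V=\frac{N\tau\rho}{c_*}\sum_{i=1}^m\Phi_i(y)\langle q\rangle_i,\qquad\Psi=\frac a2\|x\|^2+\sum_{i=1}^mH(x^{(i)})+V .$$

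**Proposition 4.** *We have $\|\nabla^2\Psi-a\mathbb I\|\le\Lambda$ and $|V|=O(N\delta^{40})$. For $j$ in block $i$,*
$$\partial_j\Psi=ax_j+\beta r\kappa\,\big[\partial_1W\,g'(x_j)+\partial_2W\,h'(x_j)\big]+\frac{\tau\rho}{c_*}\Phi_i(y)q'(x_j)+O(r^2). \tag{3}$$

*Proof:* Let $\mathsf J$ be the $2\times N$ matrix with columns $(g'(x_j),h'(x_j))$. The chain rule gives
$$\nabla^2H=\beta\kappa N^{-1}\mathsf J^\top(\nabla^2W)\mathsf J+O(r).$$
Moreover, $\nabla^2W$ differs from $\chi\operatorname{diag}(1,-1)$ by at most an absolute constant times $\delta_0$. The norm of $N^{-1}\mathsf J^\top\operatorname{diag}(1,-1)\mathsf J$ is a continuous function of the Gram matrix $\mathsf J\mathsf J^\top/N$, whose entries are the arguments of $\kappa$. By (G2), choosing first $\delta_0$ and then $\delta$ small makes $\|\nabla^2H\|$ at most a constant strictly below $\Lambda$.

The Hessian of $V$ has four kinds of terms. Those containing $q''$ have norm $O(\tau\rho/\omega)=O(\delta)$. Those containing $q'$ and $\nabla\Phi$ have norm $O(\tau\delta^{-3})$. Those containing $\nabla^2\Phi$ have norm $O(\tau\omega\delta^{-6}/\rho)$. Those containing $g''$ have norm $O(\tau\omega\delta^{-3})$. Hence $\|\nabla^2V\|=O(\delta)$, which proves the first claim.

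The second claim follows from $|V|=O(N\tau\rho m\omega)$. In (3), differentiating $\kappa$ contributes $O(r^2)$, and differentiating $\Phi$ contributes $O(\tau\omega\delta^{-3})=O(r^2)$. ∎

### 4) The block averages follow the network

We also consider *controlled* chains. In these, $\tau\rho v_{k,i}/\nu(R)$ is added to every coordinate of block $i$ before projection, where $v_k$ is determined by the past and $\|v_k\|_\infty\le2$. P-LMC is the case $v=0$. Write $y_k=y(X_k)$.

Let $\zeta_k$ be $y_{k+1}$ minus its conditional mean given the past. The coordinates of $X_{k+1}$ are conditionally independent. By Hoeffding's lemma, each $\zeta_{k,i}$ is conditionally sub-Gaussian with variance proxy $O(1/(N\rho^2))=O(\tau/\Theta)$. Consequently $U_k:=\sum_{j<k}(1-\tau)^{k-1-j}\zeta_j$ satisfies
$$\mathbb P(\|U_k\|_\infty>\xi/3)\le2m\,e^{-\Omega(\xi^2\Theta)}. \tag{4}$$

**Proposition 5.** *There is $k_0=O(\log(1/\delta))$ such that the following holds for every initial state, control, and $k\ge k_0$. On an event $\mathcal T_k$ of probability at least $1-e^{-\Theta}$, for all $i$,*
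$$y_{k+1,i}=\alpha_{k,i}\,y_{k,i}+\tau\big(\Phi_i(y_k)+v_{k,i}+O(\delta^3)\big)+\zeta_{k,i}. \tag{5}$$
*Here $|\alpha_{k,i}|\le1-\tau$, and $\alpha_{k,i}=1-\tau$ whenever $|y_{k,i}|\le1/(2\delta)$.*

*Proof:* By (3), coordinate $j$ is updated to $\Pi_I(ax_j+b_j+\sigma Z_j)$, where $b_j=O(r)$ in every state. For bounded $\varphi$, Hoeffding's inequality therefore gives
$$\langle\varphi\rangle(X_{k+1})=\langle\mathsf P\varphi\rangle(X_k)+O(r\operatorname{osc}\varphi)$$
except with probability $2e^{-2Nr^2}$. Choose $k_0$ with $\theta^{k_0}\le r$. Apply this estimate to $\varphi,\mathsf P\varphi,\dots$ over the preceding $k_0$ steps, and sum the geometric series of errors. We obtain $\langle\varphi\rangle=\nu(\varphi)+O(r)$ at time $k$. We require this in every block, for $\varphi\in\{g'^2,g'h',h'^2,R,Rg',Rh',Rq'\}$.

We also require
$$|\langle h\rangle|\le\max\{|\langle g\rangle|,r/2\}. \tag{6}$$
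This is trivial if $h=0$. Otherwise $a=0$, and the conditional mean of $(\langle g\rangle,\langle h\rangle)$ given the previous step is within $O(r^2)$ of a multiple of $(\hat g'(0),\hat h'(0))$. By (G3) and Hoeffding's inequality, (6) fails with probability $e^{-\Omega(Nr^2)}$. Let $\mathcal T_k$ be the event that all these requirements hold. Its probability is as claimed, since $Nr^2=\Theta\delta^{-10}$.

On $\mathcal T_k$ we have $\kappa=1$. By Taylor's formula, the conditional mean of the next value of $\langle g\rangle$ is $\lambda\langle g\rangle+N^{-1}\sum_jR(x_j)b_j+O(r^2)$. Using (G1), (2), and (3), this equals
$$\lambda\langle g\rangle+(1-\tau-\lambda)\,r\,\partial_1W(z)+\tau\rho(\Phi_i(y_k)+v_{k,i})+O(r^2).$$
Now $r\,\partial_1W=\langle g\rangle\,[\chi+(z_1^2-z_2^2)\chi']$. The bracket equals $1$ if $\|z\|\le1$, which by (6) is the case when $|y_{k,i}|\le1/(2\delta)$. If $\|z\|>1$, then (6) gives $|z_2|\le|z_1|$, so the bracket lies in $[-\delta_0,1]$. Dividing by $\rho$ and using $r^2/\rho=\tau\delta^3$ gives (5). ∎

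We use three consequences.

*Tracking.* Let $\delta^2\le\xi\le1$, $k_1\ge k_0$, and $\|y_{k_1}\|_\infty\le1/(4\delta)$. Define $\bar y$ by the recursion in (1), starting from $\bar y_{k_1}=y_{k_1}$. Then $\|y_k-\bar y_k\|_\infty\le\xi$ for as long as $\mathcal T_k$ and $\|U_k\|_\infty\le\xi/3$ hold from time $k_1$ on.

Indeed, $\|\bar y_k\|_\infty\le1/(4\delta)$ throughout. By induction, all the coefficients $\alpha_{k,i}$ equal $1-\tau$, and
$$y_k-\bar y_k=U_k-(1-\tau)^{k-k_1}U_{k_1}+O(\delta^3).$$

*Starting with a control.* With $v=0$, (5) and the trivial bound $y_{k,i}=O(1/\rho)$ off $\mathcal T_k$ give
$$\mathbb Ey_{k+1,i}^2\le\Big((1-\tau)\sqrt{\mathbb Ey_{k,i}^2}+4\tau\Big)^2+O(\tau/\Theta)\le(1-\tau)\mathbb Ey_{k,i}^2+17\tau.$$
Thus $\mathbb Ey_{k_1,i}^2\le18$ at a deterministic time $k_1=O(\tau^{-1}\log(1/\delta))$. By Chebyshev's inequality, $\|y_{k_1}\|_\infty\le1/(4\delta)$ with probability $1-O(\delta)$.

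From time $k_1$, apply either control of Proposition 3(b). Tracking with $\xi=\delta^2$ and (4) show that, with probability at least $0.95$, the chain is ready at some time in $[k_0,K_1]$, where $K_1=O(\tau^{-1}\log(1/\delta))$.

*Starting without a control.* The first control of Proposition 3(b) has entries $O(\delta)$. By the chain rule, the KL divergence of the controlled path law from the P-LMC path law up to time $K_1$ is at most
$$\mathcal H=O(K_1mN\tau^2\rho^2\delta^2)=O\big(\Theta\,\delta\log(1/\delta)\big).$$
By DPI, an event of controlled probability at least $1/2$ has P-LMC probability at least $e^{-2\mathcal H}/4$. Hence, from every initial state,
$$\mathbb P\big(y_k\text{ is ready for some }k\in[k_0,K_1]\big)\ge e^{-\sqrt\delta\,\Theta}. \tag{7}$$

### 5) Conclusion

*Hardness.* Fix a polynomial-space machine and an input, and let $b=\pm1$ indicate acceptance. Choose a polynomially bounded $p$ such that the machine halts in fewer than $2^p$ steps. A word consists of an answer bit, a $p$-bit counter, and a machine configuration.

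The map $F$ increments the counter and applies the local transition rule of the machine, leaving halted configurations fixed. When the counter overflows, $F$ instead records in the answer bit whether the configuration accepts, and restores the initial configuration. This map has polynomial-size formulas. For *every* word $w$, the first bit of $F^t(w)$ equals $b$ from the second overflow on, and hence for all $t\ge2^\ell$.

Take $1/\delta$ polynomially large, $N=\delta^{-39}$, and $K=\lceil e^{2\sqrt\delta\,\Theta}\rceil$. Run P-LMC from $X_0\sim\pi^\eta$. By (7) and the Markov property, it is ready at some time in $[k_0,K/2]$ with probability at least $0.95$. By Proposition 5 and (4), both $\mathcal T_k$ and $\|U_k\|_\infty\le\xi_0/3$ hold for all $k\in[k_0,K]$, except with probability $Ke^{-\Omega(\Theta)}\le0.05$.

On these events, tracking and Proposition 3(a) apply. Since $130\cdot2^\ell/\tau\le K/2$, we have $bA_1\ge0.49$ at time $K$. But $X_K\sim\pi^\eta$, so
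$$\pi^\eta(bA_1\ge0.49)\ge0.9 .$$
For a rational constant $C_g>\max|g'|$, the function $t=\sqrt N\rho A_1/C_g$ is $1$-Lipschitz and satisfies $\pi^\eta(bt\ge1)\ge0.9$.

It remains to write $u$ and $t$ as formulas. Replace $g,h$ by rational polynomials within $r^2$ in $C^3(I)$, and replace $\beta,1/c_*$ by rationals within $r^2$. The proof of Proposition 4 still applies. Moreover, (3) continues to hold with the original functions and constants, because its right side changes by $O(r^2)$. The analysis of the chain used only (3), and $t$ changes by only $O(\sqrt Nr^2)$, which is negligible compared with $\sqrt N\rho$.

These approximations can be computed in time polynomial in $1/\delta$. In case (i), $g$ and $h$ are fixed polynomials, and all constants are explicit in terms of Gaussian integrals. In case (ii), $g'$ and $\nu$ are limits of geometrically convergent power iterations with Gaussian kernels. It suffices to run $O(\log(1/\delta))$ iterations with Riemann sums of polynomial size. The eigenvalue equation supplies the derivatives of $g$, and Bernstein polynomials supply the approximant. Finally, $u$ is obtained by a bounded number of rounds of substitution among polynomial-size formulas. This proves PSPACE-hardness.

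*Membership.* By [1, Corollary 2], $\mathsf{TV}(\mu_k,\pi^\eta)\le[1-2Q(D(1+\eta M)/(2\sigma))]^k$ for every $M$-smooth potential. Thus $e^{O(d)}$ iterations suffice for both classes. Simulate them with polynomially many bits of precision, computing gradients by finite differences. Gaussian noise turns each rounding error into a TV error of the same order, so the accumulated error can be made negligible. Evaluating $t$ at the end decides the problem with bounded error, in polynomial space and exponential time. Such algorithms can be simulated in deterministic polynomial space [20]. This proves part 1.

*The true target.* For $N=\delta^{-39}$, we have $|V|=O(\delta)=O(d^{-1/40})$. Dropping $V$ therefore changes $\pi$ by $O(d^{-1/40})$ in TV. The remaining measure is a product over blocks. On each block, its density is a product of one-dimensional weights times a function of five block averages, and its logarithm is $\mathrm{poly}(d)$-Lipschitz. Round the coordinates and the five summands to a grid of inverse polynomial mesh. Dynamic programming over the five partial sums then samples the block in polynomial time. This proves part 2.

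*Slow mixing.* Let $F$ be the identity on one bit, fix $\delta$, and let $N$ grow, so that $d=4N$ and $\Theta=\Omega(d)$. For $w=\pm1$, use the second control of Proposition 3(b), and switch it off when the chain is ready with word $w$ or at time $K_1$, whichever comes first. The two laws at time $K_1$ serve as initial distributions for P-LMC.

By tracking and Proposition 3(a), each satisfies $wA_1\ge0.49$ for the next $e^{\Omega(\Theta)}$ steps with probability at least $0.9$. During this time the two laws remain at TV distance at least $0.8$, so they cannot both be within $1/4$ of $\pi^\eta$. Other values of $d$ are handled by adding up to three independent coordinates. This proves part 3. ∎
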